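# Hierarchically Block-Sparse Recovery From Linearly Many Fourier Measurements Under Bounded Branching

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the order of the number of Fourier measurements needed in hierarchical compressed sensing when the hierarchy has bounded branching. The signals have $n$ modes, and in mode $t$ at most $k_t$ of $N_t$ sub-blocks are active, where $2\le k_t<N_t\le B$. They therefore have at most $K=k_1\cdots k_n$ nonzero blocks of length $d$. We prove that $C(B)Kd$ random rows of the discrete Fourier matrix, drawn in periodic groups of $d$, suffice for stable recovery of all such signals, with probability tending to one as $n\to\infty$. This count has no logarithmic factor. It is optimal up to the constant even if the decoder is told the support, and it is attained by a greedy pursuit whose stages run in nearly linear time. The hierarchical restricted isometry property cannot give this result: for $d=1$, we prove that it requires $\Omega_B(K\log K)$ Fourier rows, however they are chosen.

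**Index Terms**—Hierarchical compressed sensing, partial Fourier matrices, prior support information, restricted isometry property, sample complexity.

## I. Introduction

Structure in a signal should reduce the number of measurements needed to acquire it. For Gaussian measurements this principle is well understood [4]. Applications such as channel estimation, however, supply Fourier measurements [5].

*Compressed sensing (CS):* Consider recovering a $K$-sparse vector $\mathbf x\in\mathbb C^N$ from
$$\mathbf y=\mathbf D\mathbf x+\mathbf n, \tag{1}$$
where $\mathbf D$ consists of random rows of the discrete Fourier transform (DFT). Uniform guarantees are usually derived from the restricted isometry property (RIP). Following [6]–[9], Burstein, Iosevich and Krause [10] proved the RIP with $O(K\log (2K)\log(2eN/K))$ rows. Dirac combs force $\Omega(K\log N)$ random rows when $K$ divides $N$ [11]. In contrast, $O(K)$ well-chosen frequencies suffice for a single known support [13].

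*Hierarchical compressed sensing (HCS):* We use the $n$-mode model of Lu, Wu, Xu, Wang and Poor [1], which extends that of Roth *et al.* [2].

**Definition 1.** Every vector in $\mathbb C^d$ is $0$-mode hierarchically block-sparse. A vector in $\mathbb C^{N_1\cdots N_nd}$ is *$(k_1,\dots,k_n)$ hierarchically block-sparse* if at most $k_1$ of its $N_1$ consecutive equal parts are nonzero and each part is $(k_2,\dots,k_n)$ hierarchically block-sparse. The hierarchy is *$B$-admissible* if $2\le k_t<N_t\le B$ for all $t$. We write $N=N_1\cdots N_n$ and $K=k_1\cdots k_n$.

A $B$-admissible hierarchy has $e^{O_B(K)}$ supports. Hence a Gaussian matrix with $O_B(Kd)$ rows has the hierarchical RIP (HiRIP), which means that it nearly preserves the norms of hierarchically block-sparse vectors [2]–[4]. The Fourier guarantees that we know of reduce the HiRIP to the ordinary RIP of the matrix or of its Kronecker factors [2], [5], and they inherit its logarithms. Logarithms also remain in the related model of sparsity in levels [12].

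*HCS with prior information:* The authors of [1] ask whether hierarchical structure and prior support information (PSI) improve recovery conditions, and they study this through coherence. Stated in terms of measurements, the first question is *whether the hierarchy reduces the order of the number of Fourier rows needed for uniform stable recovery.* The second is *how much more PSI can save.* We answer both for $B$-admissible hierarchies with $B$ fixed and $n$ large. The contributions are as follows.

1. With high probability, $O_B(Kd)$ random DFT rows, drawn in periodic groups of $d$, satisfy a uniform stability inequality (**Theorem 1**). For $d=1$ the rows are independent and uniform, and the count obtained from [10] is reduced by a factor of order $n^2$.
2. Under this inequality, a greedy pursuit recovers every signal of the model at a geometric rate, with error proportional to the noise level (**Theorem 2**).
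3. For $d=1$, every partial Fourier matrix with the HiRIP has $\Omega_B(K\log K)$ rows (**Theorem 3**). Stable recovery is thus strictly cheaper than the property normally used to prove it. Gaps of this kind are known for other ensembles [14].
4. For $d=1$, the hierarchy saves a factor of order at least $n$ over unstructured sparsity. No PSI saves more than a further constant factor (**Section IV-B**).

The main new step is an entropy bound for the peaks of Fourier transforms of hierarchically sparse vectors (**Proposition 1**). Several ingredients come from earlier work.

- Maurey's sampling argument and the decomposition into amplitude levels follow [7]–[9].
- Power savings for the additive energy of regular sets are due to Dyatlov and Zahl [15]. We prove the local form that we need, using ideas on $L^p$-improving measures [16] and iterated lacunary sets [17].
- Replacing unrevealed randomness by an independent surrogate resembles the random playout of [18].

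**Section II** gives the notation, the measurement model and the algorithm. **Section III** states the main results, and **Section IV** discusses their sharpness. The theorems are proved in **Section V**, and **Section VI** concludes.

## II. Preliminaries

### A. Notation

The hierarchy is always $B$-admissible. The positive constants $C,c$ depend only on $B$ and may change from line to line. We write $e(\theta)=e^{2\pi i\theta}$.

The blocks of length $d$ are indexed by $0,\dots,N-1$. For $0\le h\le n$, put
$$L_h=N_{n-h+1}\cdots N_n,\qquad R_h=k_{n-h+1}\cdots k_n,$$
so that $2^h\le R_h\le L_h\le R_h^{C}$. A *node of height $h$* is an index interval $[vL_h,(v+1)L_h)\subseteq[0,N)$, which we also denote by $v$. Its children are the nodes of height $h-1$ inside it.

A nonempty index set $S$ is a *hierarchical support* if every node of height $h\ge1$ that meets $S$ has exactly $k_{n-h+1}$ children that meet $S$. Then $|S|=K$. The $K/R_h$ nodes of height $h$ that meet $S$ form its *skeleton* at height $h$. The number of possible skeletons at height $h$ is at most $\prod_{h'>h}2^{BK/R_{h'}}\le2^{BK/R_h}$.

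Let $\mathcal X$ be the set of hierarchically block-sparse vectors of Euclidean norm at most one. Define
$$\|\mathbf z\|_{\mathcal S}=\max_S\|\mathbf z_S\|_2=\max_{\mathbf x\in\mathcal X}|\langle \mathbf x,\mathbf z\rangle|,$$
where $S$ ranges over the hierarchical supports. The dual norm $\|\cdot\|_{\mathcal A}$ has unit ball $\operatorname{conv}\mathcal X$. We have $\|\mathbf z\|_{\mathcal S}\le\|\mathbf z\|_2\le\|\mathbf z\|_{\mathcal A}$, with equality on $\mathcal X$. If $\mathbf z$ is supported on a union of two hierarchical supports, then
$$\|\mathbf z\|_{\mathcal A}\le\sqrt2\|\mathbf z\|_2\le2\|\mathbf z\|_{\mathcal S}. \tag{2}$$

### B. Mathematical Formulation

Let $\Omega=\{0,1/N,\dots,(N-1)/N\}$, with uniform probability measure $\mu$. Given frequencies $\omega_1,\dots,\omega_m$, the matrix $\mathbf D$ has $M=md$ rows and entries
$$\mathbf D_{(i,q),j}=\frac1{\sqrt{md}}\,e\Big(\frac{j(\omega_i+q)}d\Big),\qquad 0\le q<d,\quad 0\le j<Nd. \tag{3}$$
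For $\omega_i\in\Omega$ these are rows of the $Nd$-point DFT, scaled so that the columns have unit norm.

When $d=1$ we use the following notation:
$$f_{\mathbf x}(\omega)=\sum_jx_je(j\omega),\qquad \hat g(j)=\int g(\omega)e(-j\omega)\,d\mu .$$
The *spectrum* of $f_{\mathbf x}$ is the support of $\mathbf x$. Norms of functions refer to $\mu$ unless stated otherwise.

Let $\mathcal X_h$ consist of the members of $\mathcal X$ supported in $[0,L_h)$. For $\mathbf x\in\mathcal X_h$ we have $|f_{\mathbf x}|^2\le R_h$. The restriction $\mathbf x_v$ of $\mathbf x\in\mathcal X$ to a node of height $h$ is a translate of a member of $\|\mathbf x_v\|_2\mathcal X_h$. An *$h$-cell* is a set $\Omega\cap[a/L_h,(a+1)/L_h)$ with $a$ an integer, $0\le a<L_h$.

### C. Recovery Algorithm

Let $\mathcal T(\mathbf z)$ be a closest hierarchically block-sparse vector to $\mathbf z$. It is computed in $O_B(Nd)$ operations by keeping the strongest children of each node, from the leaves upward [2]. The following pursuit alternates conditional-gradient steps [19] with this thresholding.

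**Algorithm 1.** The input is $\mathbf D$, $\mathbf y$, a noise level $\epsilon$, an integer $T$, a hierarchically block-sparse prior estimate $\mathbf x^0$ (possibly zero), and a radius $\rho_0$. For $l=0,1,\dots$:

1. Set $\mathbf r=\mathbf y-\mathbf D\mathbf x^l$ and $\mathbf z=\mathbf 0$.
2. For $i=0,\dots,T-1$, compute $\mathbf s=\mathcal T(\mathbf D^{\rm H}(\mathbf r-\mathbf D\mathbf z))$ and, with the convention $\mathbf 0/0=\mathbf 0$, update
$$\mathbf z\leftarrow\frac{i}{i+2}\,\mathbf z+\frac{4\rho_l}{i+2}\,\frac{\mathbf s}{\|\mathbf s\|_2}.$$
3. Set $\mathbf x^{l+1}=\mathcal T(\mathbf x^l+\mathbf z)$ and $\rho_{l+1}=\rho_l/2+9\epsilon$.

With the fast Fourier transform, each stage $l$ costs $O_B(TNd\log(Nd))$ arithmetic operations.

## III. Main Results

### A. Useful Foundations

In this subsection $d=1$, and all proofs are in the Appendix. The first lemma is the only one whose proof uses the condition $k_t<N_t$ directly.

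**Lemma 1.** There is $\beta=\beta(B)\in(0,1/4]$ with the following properties. Let $S$ be a hierarchical support, $E\subseteq\Omega$, $\mathbf x\in\mathcal X$ and $\mathbf g\in\mathcal X_h$, and let $W$ be a union of $h$-cells. Then

- (a) $\sum_{j,j'\in S}|\hat 1_E(j-j')|^2\le CK\mu(E)^{1+2\beta}$;
- (b) $\|f_{\mathbf g}\|_4^4\le CR_h^{1-\beta}$;
- (c) $\|f_{\mathbf g}f_{\mathbf x}\|_2^2\le CR_h^{1-\beta}$;
- (d) $\int_W|f_{\mathbf x}|^2d\mu\le C(\mu(W)R_h^{1-\beta})^{1/2}$.

The second lemma is Maurey's estimate, adapted to the hierarchy.

**Lemma 2.** For $0\le h\le n$ and $\lambda\ge2$ there is a family $\mathcal C_{h,\lambda}$ of subsets of $\Omega$, each of measure at most $C/\lambda$, with $\log|\mathcal C_{h,\lambda}|\le CR_h\lambda^{-1}\log^2\lambda$. For every $\mathbf x\in\mathcal X_h$ and every measure $\tau$ on $\Omega$ of mass at most one, some $A\in\mathcal C_{h,\lambda}$ satisfies
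$$\tau(\{|f_{\mathbf x}|^2>\lambda\}\setminus A)\le\lambda^{-2}.$$

A set of measure $1/\lambda$ receives about $m/\lambda$ samples. When $m=O(K)$, this is fewer than the entropy in Lemma 2. The next two lemmas reduce the entropy by a power of $\lambda$, first for the location of the peaks and then for their values.

**Lemma 3.** Let $0<\alpha\le\beta/8$ and $\lambda_0(B,\alpha)\le\lambda\le K^{1-\beta/2}$. There is a family $\mathcal E$ of sets of measure at most $\lambda^{\alpha-1}$, with $\log|\mathcal E|\le K\lambda^{-1-\alpha\beta/4}$, such that for every $\mathbf x\in\mathcal X$ some $E\in\mathcal E$ satisfies
$$\int_{\{|f_{\mathbf x}|^2>\lambda\}\setminus E}|f_{\mathbf x}|^2d\mu\le C\lambda^{-\alpha\beta/4}.$$

**Lemma 4.** There is $\kappa=\kappa(B)\in(0,1]$ with the following property. If $\lambda_0(B)\le\lambda\le K^{1-\beta/2}$ and $\mu(E)\le1/\lambda$, then $\{1_Ef_{\mathbf x}:\mathbf x\in\mathcal X\}$ is covered by at most $\exp(K\lambda^{-1-\kappa})$ balls of radius $\lambda^{-\kappa}$ in $L^2(\mu)$.

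For $z\in\mathbb C$ let $\phi_r(z)=z\min\{1,(2^{-r}|z|-1)_+\}$. This map is $3$-Lipschitz, vanishes for $|z|\le2^r$, and equals $z$ for $|z|\ge2^{r+1}$.

**Proposition 1.** There are $\gamma\in(0,\beta/2]$ and $r_*\ge1$, depending only on $B$, with the following property. For each integer $r\ge r_*$, the set $\{\phi_r\circ f_{\mathbf x}:\mathbf x\in\mathcal X\}$ is covered by at most $\exp(K2^{-(2+\gamma)r})$ balls of radius $2^{-\gamma r}$ in $L^2(\mu)$. If $4^r>K^{1-\beta/2}$, the ball centered at zero suffices.

### B. Uniform Recovery Conditions

**Theorem 1.** For $B\ge3$ and $0<\delta<1$ there are $C_*,c_*>0$, depending only on $B$ and $\delta$, such that the following holds for every $B$-admissible hierarchy and every $d\ge1$. Let $m\ge C_*K$, let $\omega_1,\dots,\omega_m$ be independent and uniform in $\Omega$, and define $\mathbf D$ by (3). With probability at least $1-C_*\exp(-c_*\log^2K)$, all $\mathbf z\in\mathbb C^{Nd}$ satisfy
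$$\|\mathbf z\|_{\mathcal S}\le\|\mathbf D\mathbf z\|_2+\delta\|\mathbf z\|_{\mathcal A}, \tag{4}$$
$$\|\mathbf D\mathbf z\|_2^2\le U\|\mathbf z\|_{\mathcal A}^2,\qquad U=C_*\log^3K. \tag{5}$$

In particular, $\|\mathbf D\mathbf x\|_2\ge(1-\delta)\|\mathbf x\|_2$ for every hierarchically block-sparse $\mathbf x$. If $\delta\le1/8$, then (2) also gives
$$\|\mathbf D(\mathbf x-\mathbf x')\|_2\ge\tfrac12\|\mathbf x-\mathbf x'\|_2 \tag{6}$$
for every pair of such vectors. The logarithms in (5) affect only the running time, as the next theorem shows.

**Theorem 2.** Suppose that $\mathbf D$ satisfies (4) with $\delta=1/30$, and (5). In (1), let $\|\mathbf n\|_2\le\epsilon$ and $\|\mathbf x-\mathbf x^\circ\|_{\mathcal A}\le\epsilon$ for some hierarchically block-sparse $\mathbf x^\circ$. If $T\ge57600\,U$ and $\rho_0\ge\max\{\|\mathbf x^0-\mathbf x^\circ\|_2,2\epsilon\}$, then Algorithm 1 satisfies
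$$\|\mathbf x^l-\mathbf x^\circ\|_2\le2^{-l}\rho_0+18\epsilon\qquad(l\ge0).$$
Without prior information one may take $\mathbf x^0=\mathbf 0$ and $\rho_0=2\|\mathbf y\|_2+3\epsilon$.

## IV. Further Discussions

### A. The HiRIP Requires a Logarithmic Factor

When $m=O(K)$, the number $U$ in (5) cannot be made constant by any choice of frequencies.

**Theorem 3.** Let the hierarchy be $B$-admissible, let $d=1$, and define $\mathbf D$ by (3) with arbitrary $\omega_1,\dots,\omega_m\in[0,1)$. If $\|\mathbf D\mathbf x\|_2^2\le2$ for all $\mathbf x\in\mathcal X$, then $m\ge c(B)K\log K$.

### B. The Value of the Hierarchy and of PSI

Let $d=1$ and let $n$ be large. Any $M\times N$ matrix with unit columns that satisfies (6) for all pairs of $K$-sparse vectors has $M\ge cK\log(N/K)\ge cnK$.

This is the standard packing argument. Take $\exp(cK\log(N/K))$ sets of size $K$ with pairwise intersections of size at most $K/2$. Averaging over signs gives, on each set, a vector with entries $\pm K^{-1/2}$ whose image has norm at most one. By (6) the images are $1/2$-separated, so there are at most $5^{2M}$ of them.

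Theorem 1 therefore improves by a factor of order $n$ on every guarantee of this form that ignores the hierarchy. On the other hand, a decoder that is told the exact support still needs $M\ge Kd$. In the setting of Theorem 1, PSI of any accuracy thus saves at most a constant factor in measurements. A good prior estimate can still reduce the number of stages in Theorem 2.

### C. The Role of the Assumptions

*Remark 1:* Theorem 1 fails for Walsh–Hadamard rows, so it does not follow from orthogonality and bounded entries. Take $N_t=4$ and $k_t=2$. The support that always uses the first two children is a subgroup of $\mathbb F_2^{2n}$. The Walsh rows have $K$ equally likely restrictions to it, and injectivity requires all of them. This takes about $K\log K$ random rows. The same coupon-collecting obstruction affects the DFT if $k_t=N_t$ is allowed in every mode.

*Remark 2:* The constants are large, and Theorem 1 is informative only for deep hierarchies. It makes no claim for a fixed number of modes with growing $N_t$, a regime that includes unstructured sparsity.

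## V. Proofs of Theorems

### A. Proof of Theorem 1

We first take $d=1$ and prove (4) with $7\delta$ in place of $\delta$. Let $\nu$ be the empirical measure of $\omega_1,\dots,\omega_m$, and put $\mathbf a_i=(e(-j\omega_i))_{0\le j<N}$. We use three standard facts; see [20].

- **(F1)** If $0\le G\le b$, $0<a\le1$ and $u>0$, then $\int G\,d\nu\le(1+a)\int G\,d\mu+2bu/(am)$ with probability at least $1-e^{-u}$ (Bernstein).
- **(F2)** A convex $\Lambda$-Lipschitz function of independent signs, or of independent standard Gaussians, is sub-Gaussian about its mean with parameter $O(\Lambda)$.
- **(F3)** If a set of sign vectors has probability at least $1/2$, then a random sign vector lies within Euclidean distance $4\sqrt u$ of its convex hull with probability at least $1-2e^{-u}$ (Talagrand).

For each $\mathbf x\in\mathcal X$ we construct a vector $\mathbf b$, of norm at most about one, such that $\mathbf D^{\rm H}\mathbf b$ is close to $\mathbf x$ in $\|\cdot\|_{\mathcal S}$.

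***Step 1: Layered approximations.***

Fix a large integer $r_0\ge r_*$, to be chosen in terms of $B$ and $\delta$. Constants $C'$ may depend on $B$, $\delta$ and $r_0$. Let $r_1$ be the largest integer with $4^{r_1}\le K^{1-\beta/2}$. By enlarging $C_*$, we may assume that $K$ is large and $r_1>r_0$. Put
$$H_{r_0}=r_0K,\qquad H_r=K2^{-(2+\gamma)r}\quad(r_0<r\le r_1).$$
All these numbers are at least $K^{\beta/4}$.

Let $\mathbf x\in\mathcal X$ and $f=f_{\mathbf x}$. For $r>r_0$, choose a center $g_r$ from Proposition 1 within $2^{-\gamma r}$ of $\phi_r\circ f$, taking $g_r=0$ for $r>r_1$. Put $\varepsilon_r=|g_r-\phi_r\circ f|$.

For the lowest layer, let $\chi$ be the projection of $\mathbb C$ onto the disc of radius $12\cdot2^{r_0}$. The set $\mathcal X$ has a $2^{-\gamma r_0}$-net of size at most $e^{CH_{r_0}}$. Put $g_{r_0}=\chi\circ f_{\mathbf x'}$, where $\mathbf x'$ is a net point nearest to $\mathbf x$, and put $\varepsilon_{r_0}=|g_{r_0}-\chi\circ f|$. Then $\|\varepsilon_r\|_2\le2^{-\gamma r}$ for all $r\ge r_0$.

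For $r>r_0$ define, in decreasing order of $r$,
$$A_r=\{4\cdot2^r\le|g_r|\le16\cdot2^r\}\setminus\bigcup_{r'>r}A_{r'},$$
and let $A_{r_0}$ be the rest of $\Omega$. Set $\psi_r=1_{A_r}g_r$ and $\psi=\sum_r\psi_r$. Let $\Psi$ be the finite, nonrandom family of layered functions obtained in this way.

We have $|\psi_r|\le16\cdot2^r$. The *upper data* $(g_{r'})_{r'\ge r}$ take at most $e^{CH_r}$ values, and they determine $A_{r'}$ and $\psi_{r'}$ for all $r'\ge r$.

On $A_r$ with $r>r_0$, we have $|\psi-f|\le9\varepsilon_r$. Indeed, if $|f|\ge2^{r+1}$, the difference equals $\varepsilon_r$. Otherwise it is at most $18\cdot2^r$, while $\varepsilon_r\ge2^{r+1}$.

On $A_{r_0}$, the difference equals $\varepsilon_{r_0}$ unless $6\cdot2^r<|f|\le12\cdot2^r$ for some $r>r_0$. In that case $|g_r|\notin[4\cdot2^r,16\cdot2^r]$, so $\varepsilon_r\ge2^{r+1}$ and $|\psi-f|\le2|f|\le12\varepsilon_r$. Consequently,
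$$\|\psi-f\|_2\le C2^{-\gamma r_0}\le\delta \tag{7}$$
once $r_0$ is large. For $r>r_0$ and $\mathbf g\in\mathcal X_s$, the bound on the sets $A_{r'}$ and Lemma 1(c) also give
$$\|f_{\mathbf g}\psi_{\ge r}\|_2^2\le CR_s^{1-\beta}+CR_s2^{-2\gamma r},\qquad \psi_{\ge r}=\sum_{r'\ge r}\psi_{r'}. \tag{8}$$

***Step 2: A good event for the frequencies.***

We claim that for $m\ge C'K$ the following hold with probability at least $1-Ce^{-c\log^2K}$, for all $\mathbf x\in\mathcal X$, $a\ge2$, $\psi\in\Psi$, $0\le h\le n$ and $\mathbf g\in\mathcal X_h$:
$$\int\min(|f_{\mathbf x}|,a)^2d\nu\le C\log^3a,\qquad\int_{|f_{\mathbf x}|>a}|f_{\mathbf x}|\,d\nu\le\frac{C\log^2a}a, \tag{9}$$
$$\int|\psi|^2d\nu\le(1+3\delta)^2, \tag{10}$$
$$\int|f_{\mathbf g}\psi|^2d\nu\le\Lambda_h^2,\qquad\Lambda_h=C2^{r_0}\sqrt{R_h}\,2^{-ch}. \tag{11}$$

For each power of two $\lambda\in[2,K)$, apply (F1) to all sets in $\mathcal C_{n,\lambda}$ with $u=CK\lambda^{-1}\log^2\lambda\ge c\log^2K$. Lemma 2 with $\tau=\nu$ then gives $\nu\{|f_{\mathbf x}|^2>\lambda\}\le C\lambda^{-1}\log^2\lambda$. Since $|f_{\mathbf x}|^2\le K$, integrating this tail bound gives (9). Taking $a=\sqrt K$ proves (5) on $\mathcal X$, and hence everywhere by convexity.

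For (10), apply (F1) to each possible $|\psi_r|^2$ with $a=\delta$ and $u=CH_r$. Since $\sum_r4^rH_r\le C'K$, summing over $r$ and using (7) gives
$$\int|\psi|^2d\nu\le(1+\delta)^3+C'K/m\le(1+3\delta)^2.$$

For (11), consider the pairs $(s,r)$ with $r_0<r\le r_1$ and $R_s\le2^{\gamma r/2}$. For these pairs $R_s\le H_r$. Choose a $1/2$-net of the unit ball on each support in $\mathcal X_s$. Together these nets have at most $e^{CR_s}$ points, and the maximum of any seminorm over $\mathcal X_s$ is at most twice its maximum over them. By (F1) with $u=CH_r$, all net points $\mathbf g$ and all $\psi_r$ satisfy
$$\int|f_{\mathbf g}\psi_r|^2d\nu\le2\|f_{\mathbf g}\psi_r\|_2^2+CR_s2^{-\gamma r}. \tag{12}$$

Given $h$, let $r=r_0+1+\lfloor h/4\rfloor$, and let $s\le h$ be maximal with $R_s\le2^{\gamma h/8}$. Summing (12) over the layers from $r$ upward and using (8), we get $\int|f_{\mathbf g}\psi_{\ge r}|^2d\nu\le CR_s^{1-\beta}$ for all $\mathbf g\in\mathcal X_s$.

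A member of $\mathcal X_h$ has at most $R_h/R_s$ nonzero pieces of height $s$. For such a member, Cauchy–Schwarz therefore bounds the same integral by $CR_hR_s^{-\beta}\le CR_h2^{-ch}$. By (9), the layers below $r$ contribute at most $C4^{r_0}2^{h/2}(1+h)^3$. Since $R_h\ge2^h$, this proves (11). We used $O(\log^2K)$ union bounds, so the claimed probability follows.

***Step 3: A bound for random signs.***

Fix frequencies that satisfy (9)–(11), and let $\sigma_i$ be independent random signs. For $\psi\in\Psi$, write $b_i=\psi(\omega_i)/\sqrt m$. We show that with probability at least $1-C\exp(-K^c)$,
$$\max_{\psi\in\Psi}\Big\|\sum_i\sigma_ib_i\mathbf a_i\Big\|_{\mathcal S}\le C'\sqrt K+C2^{-r_0/2}\sqrt m. \tag{13}$$

*Aggregation along the tree.* Given numbers $\xi_v\ge0$ on the nodes of height $h$, extend them upward. At a node of height $h'$, take the Euclidean norm of the $k_{n-h'+1}$ largest values of its children. Each extended value is a monotone seminorm of the original numbers. Denote the value at the root by $[\xi]$.

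Starting from $|z_j|$ at the leaves gives seminorms $|\mathbf z|_v$, and the one at the root is $\|\mathbf z\|_{\mathcal S}$. By (11) and Cauchy–Schwarz, every node $v$ of height $h$ satisfies
$$\Big|\sum_iw_ib_i\mathbf a_i\Big|_v\le\Lambda_h\|\mathbf w\|_2\qquad(\mathbf w\in\mathbb C^m). \tag{14}$$

Suppose that the $\xi_v$ are convex functions of independent signs or Gaussians, and that the values at each height $h'\ge h$ are $C\Lambda_{h'}$-Lipschitz. Let $a_{h'}$ be the largest mean at height $h'$. A node has at most $B$ children, so (F2) gives
$$a_{h'+1}\le\sqrt{R_{h'+1}/R_{h'}}\,(a_{h'}+C\Lambda_{h'}).$$
Iterating, we obtain
$$\mathbb E[\xi]\le\sqrt K\Big(R_h^{-1/2}\max_v\mathbb E\xi_v+C2^{r_0}2^{-ch}\Big). \tag{15}$$

*Revealing one layer at a time.* Let $I_r=\{i:\omega_i\in A_r\}$. Let $\zeta_i$ be independent circular complex Gaussians with $\mathbb E|\zeta_i|^2=1$, and put
$$\mathbf Y_r=\sum_{r'\ge r}\sum_{i\in I_{r'}}\sigma_ib_i\mathbf a_i,\qquad\mathbf G_r=\sqrt\pi\sum_{r'<r}\sum_{i\in I_{r'}}\zeta_ib_i\mathbf a_i .$$
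For $r_0\le r\le r_1$, let $h_r$ be the largest height with $L_{h_r}\le2^{\beta r/8}$. Thus $h_r\ge cr-1$. Set $h_{r_1+1}=n$. For the nodes $v$ of height $h_r$, define
$$u^r_v=\mathbb E_\zeta|\mathbf Y_r+\mathbf G_r|_v,\qquad V_r=[u^r].$$
The norm in (13) equals $V_{r_0}$. At the other end, (10) and (15) with $h=0$ give
$$V_{r_1+1}=\mathbb E\|\mathbf G_{r_1+1}\|_{\mathcal S}\le C'\sqrt K.$$

Let $\bar u_v^r$ be the average of $u_v^r$ over the signs in $I_r$. The conditional mean of $\sqrt\pi\zeta_i$, given the sign of its real part, is that sign. Jensen's inequality therefore gives $\bar u_v^r\le\mathbb E_\zeta|\mathbf Y_{r+1}+\mathbf G_{r+1}|_v$. A second application, to the aggregation from height $h_r$ to height $h_{r+1}$, gives $[\bar u^r]\le V_{r+1}$. Hence
$$V_r\le V_{r+1}+\Delta_r,\qquad\Delta_r=[(u^r-\bar u^r)_+]. \tag{16}$$

*The increment for a fixed $\psi$.* Condition on the signs outside $I_r$. Each $\xi_v=(u_v^r-\bar u_v^r)_+$ is a convex function of the remaining signs, regarded as real variables. Changing them by $\mathbf w$ changes $\xi_v$ by at most $|\sum_{i\in I_r}w_ib_i\mathbf a_i|_v$, and the same bound holds for the extended values at all higher nodes. By (14) and (F2), $\mathbb E\xi_v\le C\Lambda_{h_r}$. So (15) gives $\mathbb E\Delta_r\le C'2^{-cr}\sqrt K$.

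For $\mathbf w\in[-2,2]^{I_r}$, splitting $f_{\mathbf x}$ at the amplitude $4^r$ and using (9) gives
$$\Big\|\sum_{i\in I_r}w_ib_i\mathbf a_i\Big\|_{\mathcal S}\le\frac{16\cdot2^r}{\sqrt m}\max_{\mathbf x\in\mathcal X}\sum_{i\in I_r}|w_i||f_{\mathbf x}(\omega_i)|\le Cr^2\big(2^r\|\mathbf w\|_2+2^{-r}\sqrt m\big).$$
The set $\{\Delta_r\le2\mathbb E\Delta_r\}$ is convex and has probability at least $1/2$. By (F3), with probability at least $1-2e^{-u}$,
$$\Delta_r\le C'2^{-cr}\sqrt K+Cr^2\big(2^r\sqrt u+2^{-r}\sqrt m\big). \tag{17}$$

*The union bound.* The lower layers enter $\Delta_r$ only through the covariance $\boldsymbol\Sigma$ of $\mathbf G_r$ on a node of height $h_r$. This is an $L_{h_r}\times L_{h_r}$ Toeplitz matrix. It is the same for every such node, and its trace is at most $CL_{h_r}$ by (10).

Suppose that two members of $\Psi$ have the same upper data, and that their matrices $\boldsymbol\Sigma^{1/2}$ differ by at most $1/K$ in Frobenius norm. Coupling the Gaussian vectors shows that their values $u_v^r$ differ by at most $1/K$, for every choice of signs. Their values $\Delta_r$ then differ by at most $2/\sqrt K$.

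We can split $\Psi$ into at most $\exp(CH_r+CL_{h_r}^2\log K)$ classes with this property. This number is at most $e^{CH_r}$, because $L_{h_r}^2\le K^{\beta/8}$. Apply (17), with $u$ a large constant multiple of $H_r$, to one member of each class.

For $r>r_0$ we have $2^r\sqrt{H_r}=2^{-\gamma r/2}\sqrt K$, while $2^{r_0}\sqrt{H_{r_0}}\le C'\sqrt K$. Summing (16) over $r$ proves (13).

***Step 4: Conclusion for $d=1$.***

Choose $r_0$ large, and then $m/K$ large, so that the right side of (13) is at most $\delta\sqrt m$. Write $\mathbf b=(b_i)$ and $\hat\psi=(\hat\psi(j))_{0\le j<N}$. Then
$$\Xi:=\max_{\psi\in\Psi}\|\mathbf D^{\rm H}\mathbf b-\hat\psi\|_{\mathcal S}=\max_{\psi\in\Psi,\ \mathbf x'\in\mathcal X}\ \operatorname{Re}\int\psi\overline{f_{\mathbf x'}}\,d(\nu-\mu).$$
Each integrand has variance at most $K\|\psi\|_2^2\le4K$. If $m\ge8K/\delta^2$, each individual deviation therefore exceeds $\delta$ with probability at most $1/2$. Symmetrization with an independent second sample gives
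$$\mathbb P(\Xi>3\delta)\le4\,\mathbb P\Big(\max_\psi\Big\|\sum_i\sigma_ib_i\mathbf a_i\Big\|_{\mathcal S}>\delta\sqrt m\Big)\le Ce^{-c\log^2K}.$$

Suppose that $\Xi\le3\delta$ and that (10) holds. By (7), every $\mathbf x\in\mathcal X$ then has a vector $\mathbf b$ with
$$\|\mathbf b\|_2\le1+3\delta,\qquad\|\mathbf D^{\rm H}\mathbf b-\mathbf x\|_{\mathcal S}\le4\delta.$$
Pairing with $\mathbf z$ and maximizing over $\mathbf x$ gives
$$\|\mathbf z\|_{\mathcal S}\le(1+3\delta)\|\mathbf D\mathbf z\|_2+4\delta\|\mathbf z\|_{\mathcal A}.$$
If $\|\mathbf D\mathbf z\|_2\le\|\mathbf z\|_{\mathcal A}$, this implies (4) with $7\delta$. Otherwise (4) is trivial.

***Step 5: General block length.***

Let $\mathbf z^{(p)}=(z_{jd+p})_{0\le j<N}$ for $0\le p<d$, and let $\mathbf D_1$ be the matrix for $d=1$. Parseval's identity in the index $q$ of (3) gives $\|\mathbf D\mathbf z\|_2^2=\sum_p\|\mathbf D_1\mathbf z^{(p)}\|_2^2$. This proves (5) on $\mathcal X$, and hence everywhere. It also gives
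$$\|\mathbf z\|_{\mathcal S}\le\Big(\sum_p\|\mathbf z^{(p)}\|_{\mathcal S}^2\Big)^{1/2}\le\|\mathbf D\mathbf z\|_2+\delta\Big(\sum_p\|\mathbf z^{(p)}\|_{\mathcal A}^2\Big)^{1/2}.$$
The last square root is a norm of $\mathbf z$ that is at most one on $\mathcal X$. It is therefore at most $\|\mathbf z\|_{\mathcal A}$. ∎

### B. Proof of Theorem 2

We show by induction that $\|\mathbf x^l-\mathbf x^\circ\|_2\le\rho_l$. Write $\rho=\rho_l\ge2\epsilon$ and $\mathbf u=\mathbf x-\mathbf x^l$. By (2), $\|\mathbf u\|_{\mathcal A}\le\sqrt2\rho+\epsilon\le2\rho$. Also $\|\mathbf r-\mathbf D\mathbf u\|_2\le\epsilon$.

Step 2 of the algorithm is the conditional-gradient method for $\|\mathbf r-\mathbf D\mathbf z\|_2^2$ on the ball $\|\mathbf z\|_{\mathcal A}\le2\rho$. By [19, Theorem 1], its suboptimality after $T$ steps is at most $2C_F/(T+2)$. Here the curvature constant $C_F$ is twice the maximum of $\|\mathbf D(\mathbf z-\mathbf z')\|_2^2$ over the ball, so $C_F\le32U\rho^2$.

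It follows that $\|\mathbf r-\mathbf D\mathbf z\|_2\le\epsilon+\delta\rho$, and so $\|\mathbf D(\mathbf z-\mathbf u)\|_2\le2\epsilon+\delta\rho$. Since $\|\mathbf z-\mathbf u\|_{\mathcal A}\le4\rho$, inequality (4) shows that $\tilde{\mathbf x}=\mathbf x^l+\mathbf z$ satisfies
$$\|\tilde{\mathbf x}-\mathbf x^\circ\|_{\mathcal S}\le3\epsilon+5\delta\rho.$$

Let $\Gamma$ be the union of the supports of $\mathbf x^\circ$ and $\mathbf x^{l+1}$. The vector $\mathbf x^{l+1}$ is at least as close to $\tilde{\mathbf x}_\Gamma$ as $\mathbf x^\circ$ is. Hence
$$\|\mathbf x^{l+1}-\mathbf x^\circ\|_2\le2\|(\tilde{\mathbf x}-\mathbf x^\circ)_\Gamma\|_2\le2\sqrt2(3\epsilon+5\delta\rho)\le\rho_{l+1}.$$
The recursion for the radii gives $\rho_l\le2^{-l}\rho_0+18\epsilon$.

Finally, (4) applied to $\mathbf x$ gives $\|\mathbf x^\circ\|_2-\epsilon\le\|\mathbf y\|_2+\epsilon+\delta(\|\mathbf x^\circ\|_2+\epsilon)$. Therefore $\|\mathbf x^\circ\|_2\le2\|\mathbf y\|_2+3\epsilon$. ∎

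### C. Proof of Theorem 3

For a hierarchical support $S$ and a real $\omega_*$, test the hypothesis on the vector with entries $x_j=K^{-1/2}1_S(j)e(-j\omega_*)$. This gives
$$\sum_{i=1}^m\Big|\sum_{j\in S}e\big(j(\omega_i-\omega_*)\big)\Big|^2\le2mK. \tag{18}$$
A term with $|\omega_i-\omega_*|\le1/(4N)$ is at least $K^2/2$. So an interval of length $1/(4N)$ contains at most $4m/K$ frequencies. In particular $m\ge K/4$, and we may assume that $K$ is large.

***Frequencies at many scales.*** Start with all frequencies. While their diameter $\Delta_i$ exceeds $1/(4N)$, cut their convex hull into four equal intervals and keep the frequencies in the most populated one. By the bound above, this takes at least $\log_4K-1$ steps.

Let $\omega_*$ be a surviving frequency. At step $i$, some frequency $\omega_*+\xi_i$ has $\Delta_i/2\le|\xi_i|\le\Delta_i$. Hence $|\xi_{i+1}|\le|\xi_i|/2$ and $|\xi_i|>1/(8N)$.

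Discard boundedly many indices so that $|\xi_i|\le1/(4B)$. Let $h_i\in[1,n]$ be maximal with $L_{h_i}|\xi_i|\le1/4$. Then
$$\frac1{4B^2}\le L_{h_i-1}|\xi_i|\le\frac1{12}.$$
For a large constant $q=q(B)$, keep a subsequence of at least $c\log K$ indices whose heights differ pairwise by at least $q$.

***A support that is correlated with all of them.*** Begin with the support $S$ that always uses the first $k_t$ children. Treat the retained pairs $(\xi,h)$ in decreasing order of $h$.

Each node $v$ of height $h$ that meets $S$ has $|\sum_{j\in S\cap v}e(j\xi)|\ge R_h/\sqrt2$. Sorting by the signs of the real and imaginary parts, we find a collection of these nodes whose sums add up to a number of modulus at least $K/6$.

Shift $S\cap v$ to the right by $L_{h-1}$ in each node of this collection. The last child of $v$ was empty, so the result is again a hierarchical support. The shift changes $\sum_{j\in S}e(j\xi)$ by at least
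$$|e(\xi L_{h-1})-1|\,K/6\ge K/(6B^2).$$
Keep whichever of the two supports gives the larger modulus, which is at least $K/(12B^2)$.

The later shifts move each index by at most $2^{-q}L_h$ in total. They change this sum by at most $2^{1-q}K\le K/(24B^2)$. For the final support, at least $c\log K$ terms of (18) are therefore at least $cK^2$. Thus $m\ge cK\log K$. ∎

## VI. Conclusions

For deep hierarchies with $2\le k_t<N_t\le B$, uniform stable recovery needs $\Theta_B(Kd)$ Fourier measurements. Random frequencies and a greedy pursuit attain this order. For $d=1$, both unstructured recovery and the Fourier HiRIP need a logarithmic factor more, while PSI can improve only the constant. The best dependence of the constant on $B$, and a deterministic choice of the frequencies, are left open.

## Appendix

We use two elementary facts.

*Counting.* Consider multisets of at most $\ell\ge1$ indices, each carrying one of four labels, that lie inside some hierarchical support. Their number is at most
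$$\exp\big(C\ell\log(2+K/\ell)\big). \tag{19}$$
To see this, take the least $s$ with $R_s\ge K/\ell$. There are at most $2^{B\ell}$ skeletons at height $s$. Each covers at most $\ell L_s$ indices, and so contains at most $(5eL_s)^\ell$ labeled multisets. Finally, $L_s\le(2+K/\ell)^C$.

*Sampling* (Gallagher [22]). Let $\Phi\ge0$ be Lipschitz on $[0,1]$, and choose one point $\omega_a$ in each interval $[a/L,(a+1)/L)$. Then
$$\frac1L\sum_a\Phi(\omega_a)\le\int_0^1\Big(\Phi+\frac{|\Phi'|}L\Big). \tag{20}$$

### A. Proof of Lemma 1

Let $r_S(u)=|S\cap(S-u)|$. We show that the set of popular differences
$$P=\{u:r_S(u)\ge\varepsilon K\},\qquad0<\varepsilon\le1,$$
is lacunary of order $O(\log(2/\varepsilon))$.

Use dyadic intervals of integers with origin at $-N$. A set has *rank at least $0$* if it is nonempty. It has *rank at least $r+1$* if both halves of some dyadic interval meet it in sets of rank at least $r$. The empty set has rank $-1$.

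***Rank controls the fourth moment.*** If a trigonometric polynomial $g$ has spectrum in a set of rank $r$, then, with norms taken on $[0,1]$,
$$\|g\|_4^2\le24^r\|g\|_2^2. \tag{21}$$
The case $r=0$ is trivial. For $r\ge1$, start with a dyadic interval containing the set, and repeatedly pass to a half of larger rank, breaking ties arbitrarily. This ends at a point, which we move to $0$ by modulation. Every discarded half has rank at most $r-1$.

The discarded halves on the right are consecutive intervals $(p_{i-1},p_i]$, with $p_0=0$, whose lengths are increasing powers of two. Thus $p_{i+1}>2p_i$. Let $g_i$ be the corresponding parts of $g$, and let $G_i=g_1+\dots+g_i$.

The polynomial $G_i^2-G_{i-1}^2=g_i(G_i+G_{i-1})$ has spectrum in $(p_{i-1},2p_i]$, and no integer lies in more than two of these intervals. Therefore
$$\max_i\|G_i\|_4^4\le8\max_i\|G_i\|_4^2\sum_i\|g_i\|_4^2 .$$
The halves on the left are treated in the same way. Combining the left part, the right part and the constant term costs a factor of $3$, and induction gives (21).

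***Popular differences have small rank.*** Any $Q\ge2B$ consecutive integers contain at least $Q/(2B^2)$ consecutive integers outside $S$. This is clear if $Q\ge2N$. Otherwise they contain an aligned interval of length $L_h>Q/(2B)$ with $h\ge1$. That interval either lies outside $[0,N)$ or has a child that misses $S$.

Put $J=4B^2$. It follows that among any $J$ consecutive intervals of equal length, one misses $S$.

For a probability measure $\tau$ on $\mathbb Z$, define
$$\mathcal N(\tau)=\max\sum_u\tau(u)\sum_jx_jx'_{j+u}\le1,$$
where the maximum is over nonnegative unit vectors $\mathbf x,\mathbf x'$ supported in $S$. Suppose that $\tau_i$ is supported in $[u_i,u_i+w]$ for $i=0,1$, where $\Delta=u_1-u_0\ge8J^2w>0$. We claim that
$$\mathcal N\big(\tfrac12(\tau_0+\tau_1)\big)\le\theta\max_i\mathcal N(\tau_i),\qquad\theta^2=\frac{1-1/(4J^2)}{1-1/(8J^2)}<1. \tag{22}$$

Put $\ell=\Delta-w$, and for $a\in\mathbb Z$ let
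$$p(a)=\|\mathbf x_{[a,a+\ell)}\|_2,\qquad q(a)=\|\mathbf x'_{[a,a+\Delta)}\|_2.$$
Then $\|p\|_{\ell_2}^2=\ell$ and $\|q\|_{\ell_2}^2=\Delta$. Apply the definition of $\mathcal N(\tau_i)$ in each window and sum over $a$. The bilinear form of $\frac12(\tau_0+\tau_1)$ is then at most
$$\max_i\mathcal N(\tau_i)\cdot\frac1\ell\sum_ap(a)\,\frac{q(a+u_0)+q(a+u_0+\Delta)}2 .$$

One of $q(a),q(a+\Delta),\dots,q(a+(J-1)\Delta)$ vanishes. Telescoping gives $\|q\|_{\ell_2}\le J\|q-q(\cdot+\Delta)\|_{\ell_2}$. By the parallelogram law,
$$\big\|\tfrac12\big(q+q(\cdot+\Delta)\big)\big\|_{\ell_2}^2\le\big(1-1/(4J^2)\big)\Delta.$$
Cauchy–Schwarz now proves (22).

Fix an integer $s$ with $2^{s-2}\ge8J^2$, and consider a set of rank $r\ge s$. Split it into left and right parts of rank at least $r-1$. Split each part again, keeping the left half in the left part and the right half in the right part. The two retained dyadic intervals are separated by at least the sum of their lengths.

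Split each retained set $s-2$ more times, keeping either half each time. This yields two subsets of rank at least $r-s$ that satisfy the separation required in (22). By induction, a set of rank at least $si$ supports a probability measure with $\mathcal N\le\theta^i$.

Taking $\mathbf x=\mathbf x'=K^{-1/2}1_S$ shows that every probability measure on $P$ has $\mathcal N\ge\varepsilon$. Hence the rank of $P$ is at most $C\log(2/\varepsilon)$.

***Part (a).*** Let $g=\sum_{u\in P}\hat1_E(u)e(u\omega)$. The spectrum of $g^2$ lies in $(-2N,2N)$, so $\|g\|_{L^4(\mu)}^4\le4\|g\|_{L^4[0,1]}^4$. Hölder's inequality and (21) give
$$\sum_{u\in P}|\hat1_E(u)|^2=\int_E\bar g\,d\mu\le C\varepsilon^{-C}\mu(E)^{3/4}\Big(\sum_{u\in P}|\hat1_E(u)|^2\Big)^{1/2}.$$
Parseval's identity gives $\sum_{|u|<N}|\hat1_E(u)|^2\le2\mu(E)$. Thus
$$\sum_ur_S(u)|\hat1_E(u)|^2\le K\big(2\varepsilon\mu(E)+C\varepsilon^{-C}\mu(E)^{3/2}\big).$$
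Take $\varepsilon=\mu(E)^{2\beta}$ with $\beta$ small.

***Part (b).*** First let $h=n$, and put $E_\lambda=\{|f_{\mathbf g}|^2>\lambda\}$, so that $\mu(E_\lambda)\le1/\lambda$. On unit vectors, a quadratic form is bounded by the Frobenius norm of its matrix. So (a) gives
$$\int_{E_\lambda}|f_{\mathbf g}|^2d\mu\le CK^{1/2}\lambda^{-1/2-\beta}.$$
Integrating over $0<\lambda<K$ proves the claim for $h=n$.

In general, $\|f_{\mathbf g}\|_4^4$ is a sum over the quadruples with $j_1+j_2\equiv j_3+j_4\pmod N$. It can only increase if we replace $\mathbf g$ by $|\mathbf g|$ and $N$ by its divisor $L_h$. Now apply the case just proved to the hierarchy of the last $h$ modes. The case $h=0$ is trivial.

***Part (c).*** Write $f_{\mathbf x}=\sum_vf_{\mathbf x_v}$ over the nodes of height $h$. Each residue modulo $N$ lies in the spectra of at most two of the products $f_{\mathbf g}f_{\mathbf x_v}$. Hence $\|f_{\mathbf g}f_{\mathbf x}\|_2^2\le2\sum_v\|f_{\mathbf g}\|_4^2\|f_{\mathbf x_v}\|_4^2$, and (b) applies.

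***Part (d).*** The Fejér kernel $L_h^{-1}|\sum_{0\le j<L_h}e(j\omega)|^2$ has mean one and is at least $4L_h/\pi^2$ for $|\omega|\le1/(2L_h)$. Let $w$ be five times its convolution with $1_W$ on $\Omega$. Then $w\ge1_W$ and $\|w\|_2\le5\mu(W)^{1/2}$.

The spectrum of $w$ lies in $(-L_h,L_h)$, so only equal or cyclically adjacent nodes interact in $\int w|f_{\mathbf x}|^2d\mu$. This integral is therefore at most $3\sum_v\|w\|_2\|f_{\mathbf x_v}\|_4^2$, and (b) applies. ∎

### B. Proof of Lemma 2

If $\lambda\ge R_h$, take the family $\{\emptyset\}$. Otherwise, note that $\sum_j(|\operatorname{Re}x_j|+|\operatorname{Im}x_j|)\le\sqrt{2R_h}$. So $\mathbf x$ is the mean of a random vector that is either zero or has a single nonzero entry, located in the support of $\mathbf x$ and belonging to $\sqrt{2R_h}\{\pm1,\pm i\}$.

Let $\tilde{\mathbf x}$ be the average of $\ell=\lceil CR_h\lambda^{-1}\log\lambda\rceil$ independent copies. By Hoeffding's inequality, at each point the event $|f_{\mathbf x}-f_{\tilde{\mathbf x}}|>\sqrt\lambda/4$ has probability at most $\lambda^{-2}/2$. For some realization, the set where it occurs has $(\mu+\tau)$-measure at most $\lambda^{-2}$.

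Then $A=\{|f_{\tilde{\mathbf x}}|>\sqrt\lambda/2\}$ has the required covering property, and $\mu(A)\le16/\lambda+\lambda^{-2}$. The number of such sets is bounded by (19), applied to the last $h$ modes. ∎

### C. Proof of Lemma 3

Choose $h$ with $J:=K/R_h\in[\lambda^\alpha,B\lambda^\alpha]$, and put $L=L_h$. Let $\mathcal V$ be the skeleton at height $h$ of a hierarchical support containing the support of $\mathbf x$. Write
$$f_{\mathbf x}(\omega)=F(L\omega,\omega),\qquad F(\theta,\omega)=\sum_{v\in\mathcal V}e(v\theta)f_v(\omega),$$
where each $f_v$ has spectrum in $[0,L)$. Set
$$p=\sum_v|f_v|^2,\qquad p_1=L^{-2}\sum_v|f_v'|^2,\qquad\Gamma=J^{1-\beta/2}.$$
Both $p$ and $p_1$ have integral at most $C$ over $[0,1]$.

***The peaks of $f_{\mathbf x}$ lie mostly where $p$ is large.*** Let $\theta$ be uniform on the multiples of $L/N$ in $[0,1)$, and fix a real $\omega$. Lemma 1(b) for the first $n-h$ modes gives $\mathbb E_\theta|F|^4\le CJ^{1-\beta}p^2$. Hence the event $\mathcal G=\{|F|^2>\Gamma p\}$ satisfies
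$$\Gamma p\,\mathbb P_\theta(\mathcal G)\le\mathbb E_\theta1_{\mathcal G}|F|^2\le CJ^{-\beta/2}p.$$
For $\Phi=(|F|^2-\Gamma p)_+$ we have, almost everywhere,
$$|\partial_\omega\Phi|\le2\cdot1_{\mathcal G}\big(|F||\partial_\omega F|+\Gamma L\sqrt{pp_1}\big).$$
Since $\mathbb E_\theta|\partial_\omega F|^2=L^2p_1$, Cauchy–Schwarz gives
$$\mathbb E_\theta\big(\Phi+|\partial_\omega\Phi|/L\big)\le CJ^{-\beta/4}(p+p_1).$$

For each $\theta$, the points $\omega\in\Omega$ with $L\omega\equiv\theta\pmod1$ are $L$ equally spaced points. Applying (20) and averaging over $\theta$ gives
$$\int(|f_{\mathbf x}|^2-\Gamma p)_+\,d\mu\le CJ^{-\beta/4}.$$
Put $\lambda'=\lambda/(2\Gamma)$ and $\tau=|f_{\mathbf x}|^2\mu$. It follows that
$$\tau\{|f_{\mathbf x}|^2>\lambda,\ p\le\lambda'\}\le CJ^{-\beta/4}. \tag{23}$$

***The set $\{p>\lambda'\}$ has a short description.*** For $v\in\mathcal V$ and powers of two $1\le q\le4J$, let $U_{v,q}=\{|f_v|^2>\lambda'/q\}$. Every $\omega$ with $p(\omega)>\lambda'$ satisfies
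$$\sum_{(v,q):\ \omega\in U_{v,q}}\frac1q\ge\frac14. \tag{24}$$
Indeed, the numbers $s_v=|f_v(\omega)|^2/\lambda'$ that are at least $1/(2J)$ add up to at least $1/2$, and each contributes at least $\min(1,s_v/2)$ to (24).

Let $b_v=\|\mathbf x_v\|_2^2+1/J$, so that $\sum_vb_v\le2$. Let $\lambda_{v,q}$ be the largest power of two not exceeding $\lambda'/(qb_v)$. For large $\lambda$ it lies in $[\sqrt\lambda,\lambda^2]$. Lemma 2, applied to $f_v/\sqrt{b_v}$, gives $A_{v,q}\in\mathcal C_{h,\lambda_{v,q}}$ with $\tau(U_{v,q}\setminus A_{v,q})\le1/\lambda$.

Select each pair $(v,q)$ independently with probability $\min(1,4q^{-1}\log\lambda)$. By (24), a point of $\{p>\lambda'\}$ lies in no selected $U_{v,q}$ with probability at most $1/\lambda$. The sum $w$ of the selected numbers $1/\lambda_{v,q}$ has mean at most $C\log^2\lambda/\lambda'$.

By Markov's inequality, there is a selection for which the union $E$ of the selected sets $A_{v,q}$ satisfies
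$$w\le\frac{C\log^2\lambda}{\lambda'},\qquad\tau(\{p>\lambda'\}\setminus E)\le\frac{CJ\log\lambda}\lambda .$$
Together with (23), this gives the required integral bound. Also $\mu(E)\le Cw\le\lambda^{\alpha-1}$.

The set $E$ is determined by the list of selected thresholds and by one member of each corresponding family $\mathcal C_{h,\lambda_{v,q}}$. The logarithm of the number of possibilities is at most
$$CJ\log^2\lambda+\frac{CR_h\log^4\lambda}{\lambda'}\le CJ\log^2\lambda+\frac{CK\log^4\lambda}{\lambda J^{\beta/2}}.$$
Since $K/\lambda\ge\lambda^{\beta/2}$ and $\alpha\le\beta/8$, this is at most $K\lambda^{-1-\alpha\beta/4}$ for large $\lambda$. ∎

### D. Proof of Lemma 4

Throughout, $\lambda$ is large in terms of $B$. Let $s$ be maximal with $L_s\le\lambda^{\beta/4}$, and put $L=L_s$, $R=R_s\ge\lambda^c$ and $\eta=R^{-\beta/32}$.

Let $W$ be the union of the $s$-cells in which $E$ has relative density greater than $R^{1-\beta/2}/\lambda$. Then $\mu(W)\le R^{\beta/2-1}$, so Lemma 1(d) gives $\|1_Wf_{\mathbf x}\|_2\le\eta$. It remains to approximate $y=1_{E'}f_{\mathbf x}$, where $E'=E\setminus W$.

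***A concentration operator with few large eigenvalues.*** For a node $v$ of height $s$, let $P_v$ be the orthogonal projection of $L^2(\mu)$ onto the functions with spectrum in $v$. Let $Q_v=1_{E'}P_v1_{E'}$.

If $g$ has spectrum in $[0,L)$, then (20) bounds the average over the cells of $\max|g|^2$ by $C\|g\|_2^2$. Hence
$$\|Q_v\|\le CR^{1-\beta/2}/\lambda.$$

Let $\mathcal V$ be a skeleton at height $s$ for $\mathbf x$, and let $Q=\sum_{v\in\mathcal V}Q_v$. Then $0\preceq Q\preceq I$, and $Q$ has rank at most $KL$. The union of the nodes in $\mathcal V$ splits into the $L$ sets $\{vL+j:v\in\mathcal V\}$, each contained in a hierarchical support. Lemma 1(a) and the triangle inequality for the Frobenius norm give
$$\operatorname{tr}Q^2\le CL^2K\lambda^{-1-2\beta}\le CK\lambda^{-1-\beta}. \tag{25}$$

With $A=1_{E'}\sum_{v\in\mathcal V}P_v$, we have $Q=AA^*$ and $y=Af_{\mathbf x}$. Thus $y=Q^{1/2}u$ for some $u$ with $\|u\|_2\le1$. Cutting the spectrum of $Q$ at $\eta^2$ gives a function $z$ with
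$$\|z\|_2\le1/\eta,\qquad\|y-Qz\|_2\le\eta.$$

***A short description of this operator.*** Keep each node of $\mathcal V$ independently with probability $q=R^{1-\beta/4}/\lambda$, and call the resulting set $\tilde{\mathcal V}$. Put
$$\tilde Q=q^{-1}\sum_{v\in\tilde{\mathcal V}}Q_v,\qquad Z=\tilde Q-Q.$$
The operator $Z$ is a sum of independent centered Hermitian operators of norm at most $CR^{-\beta/4}\le\eta^6$. Moreover, $\mathbb EZ^2\preceq\eta^6Q\preceq\eta^6I$. In particular, $\mathbb E\|Zz\|_2^2\le\eta^4$.

Independent centered Hermitian matrices $X_v$ of norm at most one satisfy
$$\mathbb E\operatorname{tr}\exp\Big(\sum_vX_v\Big)\le\operatorname{tr}\exp\Big(\sum_v\mathbb EX_v^2\Big).$$
This follows from [21, Lemma 3.4] and the inequality $e^x\le1+x+x^2$ for $|x|\le1$. Applying it to $\eta^{-3}Z$ on the range of $Q$ gives $\mathbb E\operatorname{tr}\exp(\eta^{-3}Z)\le eKL$. The expected number of eigenvalues of $Z$ above $\eta^2$ is therefore at most $KLe^{1-1/\eta}\le K\lambda^{-2}$.

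By Markov's inequality, some realization has the following three properties:

- $|\tilde{\mathcal V}|\le4KR^{-\beta/4}/\lambda$;
- $\|Zz\|_2\le\eta$;
- $Z$ has at most $4K\lambda^{-2}$ eigenvalues above $\eta^2$.

Let $\mathcal H$ be the span of the eigenvectors of $\tilde Q$ with eigenvalues above $2\eta^2$. Weyl's inequality and (25) give
$$\dim\mathcal H\le\eta^{-4}\operatorname{tr}Q^2+4K\lambda^{-2}\le CK\lambda^{-1-\beta/2}.$$
The function $\tilde Qz$ is within $2\eta$ of $\mathcal H$ and within $2\eta$ of $y$. So $y$ is within $4\eta$ of the unit ball of $\mathcal H$.

The space $\mathcal H$ depends only on $E$ and $\tilde{\mathcal V}$. The left endpoints of the nodes of $\tilde{\mathcal V}$ lie in a hierarchical support, and $KR^{-\beta/4}/\lambda\ge1$. By (19), there are at most $\exp(CKR^{-\beta/4}\lambda^{-1}\log\lambda)$ choices of $\tilde{\mathcal V}$.

For each choice, the unit ball of $\mathcal H$ has an $\eta$-net of size at most $(3/\eta)^{2\dim\mathcal H}$. The union of these nets approximates every $1_Ef_{\mathbf x}$ within $6\eta$. Since $R\ge\lambda^c$, the lemma follows for small $\kappa$. ∎

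### E. Proof of Proposition 1

Put $\lambda=4^r$. If $\lambda>K^{1-\beta/2}$, then Lemma 1(b) gives
$$\|\phi_r\circ f_{\mathbf x}\|_2^2\le CK^{1-\beta}/\lambda\le C\lambda^{-\beta/2}.$$

Otherwise, apply Lemma 3 with $\alpha=\min(\beta/8,\kappa/4)$. For some $E\in\mathcal E$,
$$\|\phi_r\circ f_{\mathbf x}-\phi_r\circ(1_Ef_{\mathbf x})\|_2^2\le C\lambda^{-\alpha\beta/4}.$$
Apply Lemma 4 to each $E\in\mathcal E$, with $\lambda^{1-\alpha}$ in place of $\lambda$, and compose the centers with the $3$-Lipschitz map $\phi_r$. Since $(1-\alpha)(1+\kappa)\ge1+\kappa/2$, this gives at most
$$\exp\big(K\lambda^{-1-\alpha\beta/4}+K\lambda^{-1-\kappa/2}\big)$$
balls of radius $C\lambda^{-c}$. Choosing $\gamma$ small and $r_*$ large completes the proof. ∎
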